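# Ensemble Representation Dynamics from a Bellman Residual Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyle, Rowland, Ostrovski and Dabney (2021) showed that a representation trained through many fixed random value heads follows, in the limit, the dynamics of tabular temporal difference learning. We give a short proof of this theorem using a Bellman residual bound and the law of large numbers. The proof never solves the finite-ensemble equation. One estimate covers both scalings in the theorem, arbitrary rewards, and both the dynamics and the trajectories, and it holds uniformly over all time. The same estimate gives the limits for random cumulants, multiple policies and multiple discount factors.

## 1 Introduction

Reinforcement learning agents often train many value predictions on one shared set of features. Lyle et al. (2021) explain the effect on those features through a limit theorem: as the number of fixed random heads grows, each feature comes to evolve like a tabular value function. How much do we need to know about the finite ensemble to prove this? Do rewards, or the choice of scaling, call for separate arguments? Does the approximation last for the whole of training?

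In this work we answer these questions with a familiar device. To show that a value estimate is accurate, one substitutes it into the Bellman equation and measures the residual. We do the same for a trajectory, substituting the finite ensemble into the *limiting* differential equation. Discounting bounds the error by the residual. The law of large numbers bounds the residual by a small fraction of the error, plus a vanishing term. Together these force both to vanish.

Section 3 states this estimate, and Section 4 applies it. **The complete proof of the main theorem consists of the proofs of Lemma 3.1 and Theorem 4.1, in Appendix A.** The other results are complements and are not used in it.

## 2 Background

### 2.1 Value-based reinforcement learning

Fix a Markov decision process with $n$ states, a discount factor $\gamma\in[0,1)$ and a policy $\pi$. Let $P^\pi\in\mathbb R^{n\times n}$ be the row-stochastic transition matrix and $R^\pi\in\mathbb R^n$ the vector of expected rewards. We write

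$$A=I-\gamma P^\pi ,$$

so that the value function solves $AV^\pi=R^\pi$.

### 2.2 Features and representations

A representation is a matrix $\Phi\in\mathbb R^{n\times K}$, and a head $\mathbf w\in\mathbb R^K$ predicts the values $\Phi\mathbf w$. We let $\|X\|$ be the **largest Euclidean norm of a row** of $X$. For a path $(X_t)_{t\ge0}$ we put $\|X\|_\infty=\sup_{t\ge0}\|X_t\|$.

Each row of $P^\pi X$ is an average of rows of $X$, and multiplication on the right by a $K\times K$ matrix $E$ acts on each row separately. Hence

$$\|P^\pi X\|\le\|X\|,\qquad (1-\gamma)\|X\|\le\|AX\|\le2\|X\|,\qquad \|XE\|\le\|X\|\,\|E\|_{\mathrm{op}} . \tag{1}$$

In particular, $A$ is invertible.

## 3 Learning dynamics

### 3.1 Warm-up: Tabular dynamics

Fix an initialisation $\Phi_0$ and a matrix $B\in\mathbb R^{n\times K}$. Running tabular temporal difference (TD) learning on each column, with the matching column of $B$ as reward, gives the equation $\partial_tX_t=-AX_t+B$. Its solution from $\Phi_0$ is

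$$F_t(B)=e^{-tA}(\Phi_0-A^{-1}B)+A^{-1}B ,$$

as differentiation shows. This path is bounded. Indeed, by (1), $e^{-tA}=e^{-t}\sum_{j\ge0}(t\gamma P^\pi)^j/j!$ does not increase the norm, so

$$\|F(B)\|_\infty\le\|\Phi_0\|+2\|A^{-1}B\| . \tag{2}$$

### 3.2 Approximately tabular dynamics

The classical Bellman residual bound is $(1-\gamma)\|V-V^\pi\|\le\|AV-R^\pi\|$. The next lemma is a version for trajectories, in which the residual may grow with the trajectory itself.

**Lemma 3.1.** Let $(\Phi_t)_{t\ge0}$ be a continuously differentiable path starting at $\Phi_0$. Suppose that its residual $\rho_t=\partial_t\Phi_t+A\Phi_t-B$ satisfies

$$\|\rho_t\|\le\delta\|\Phi_t\|+\eta\quad\text{for all }t\ge0,$$

where $0\le\delta\le(1-\gamma)/2$ and $\eta\ge0$. Then

$$(1-\gamma)\,\|\Phi-F(B)\|_\infty\;\le\;\|\rho\|_\infty\;\le\;2\big(\delta\|F(B)\|_\infty+\eta\big).$$

> **Key insight.** Only the tabular solution appears in the upper bound. We need neither a formula for $\Phi_t$ nor a prior bound on its size.

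## 4 Auxiliary task dynamics

For each auxiliary task, it now suffices to compute a residual. Throughout this section $K$ and $\Phi_0$ are fixed as the number of heads $M$ grows, and the heads are not trained.

### 4.1 Ensemble value prediction

Draw $\mathbf w^1,\dots,\mathbf w^M$ independently from $\mathcal N(0,\sigma_M^2I)$. With learning rate $\alpha$, the representation follows

$$\partial_t\Phi^M_t=\alpha\sum_{m=1}^M\big(R^\pi+\gamma P^\pi\Phi^M_t\mathbf w^m-\Phi^M_t\mathbf w^m\big)(\mathbf w^m)^\top,\qquad \Phi^M_0=\Phi_0 . \tag{3}$$

The following is Theorem 4.1 of Lyle et al. (2021), with uniformity in time added.

**Theorem 4.1.** Consider either of two scalings:

- **(i)** $\alpha=1/M$ and $\sigma_M^2=1$. Here put $B_M=0$.
- **(ii)** $\alpha=1$ and $\sigma_M^2=1/M$. Here put $B_M=R^\pi\big(\sum_m\mathbf w^m\big)^\top$.

Then, as $M\to\infty$,

$$\|\partial_t\Phi^M+A\Phi^M-B_M\|_\infty\xrightarrow{P}0\qquad\text{and}\qquad\|\Phi^M-F(B_M)\|_\infty\xrightarrow{P}0 . \tag{4}$$

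In particular, for each $t\ge0$, scaling (i) gives

$$\partial_t\Phi^M_t+A\Phi^M_t\xrightarrow{P}0,\qquad \Phi^M_t\xrightarrow{P}e^{-tA}\Phi_0 ,$$

and scaling (ii) gives, with $\epsilon\sim\mathcal N(0,I)$,

$$\partial_t\Phi^M_t+A\Phi^M_t\xrightarrow{D}R^\pi\epsilon^\top,\qquad \Phi^M_t\xrightarrow{D}e^{-tA}\big(\Phi_0-A^{-1}R^\pi\epsilon^\top\big)+A^{-1}R^\pi\epsilon^\top .$$

The original statement has $-A\Phi^M_t$ on the right of the limit. We have moved it to the left because it depends on $M$. By (1) and (4), we also have $\|\partial_t\Phi^M-\partial_tF(B_M)\|_\infty\xrightarrow{P}0$, so the velocities themselves converge to those of the limiting trajectory.

> **Key insight.** The heads enter (3) only through their sum and their second-moment matrix. After rescaling, the sum is exactly standard Gaussian for every $M$, and the second-moment matrix tends to the identity. This makes the residual small.

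### 4.2 Random cumulants

Now give head $m$ its own reward, replacing $R^\pi$ by $r^m$ in the $m$th term of (3). The $r^m$ are i.i.d. with mean zero and covariance $\Sigma$, and are independent of the heads. Lemma 3.1 yields Theorem 4.3 of Lyle et al. (2021).

**Theorem 4.2.** Take $\alpha=1$ and $\sigma_M^2=1/M$, and let $Z_\Sigma\in\mathbb R^{n\times K}$ have independent $\mathcal N(0,\Sigma)$ columns. Then, for each $t\ge0$,

$$\sum_{m=1}^Mr^m(\mathbf w^m)^\top\xrightarrow{D}Z_\Sigma,\qquad \Phi^M_t\xrightarrow{D}F_t(Z_\Sigma).$$

As $t\to\infty$, $F_t(Z_\Sigma)$ tends to $A^{-1}Z_\Sigma$, whose columns have covariance $A^{-1}\Sigma A^{-\top}$.

### 4.3 Additional auxiliary tasks

Multiple policies and multiple discount factors can be treated together. Fix pairs $(\pi_\ell,\gamma_\ell)$ for $\ell=1,\dots,L$, with $\gamma_\ell\in[0,1)$. Split the heads into deterministic groups $G_\ell$ with $|G_\ell|/M\to1/L$, and let the heads in $G_\ell$ use $(\pi_\ell,\gamma_\ell)$ in (3).

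**Theorem 4.3.** Take $\alpha=1$ and $\sigma_M^2=1/M$. Define $\bar F$ as $F$, with $A$ replaced by $\bar A=I-\frac1L\sum_\ell\gamma_\ell P^{\pi_\ell}$. Then, for each $t\ge0$,

$$\Phi^M_t\xrightarrow{D}\bar F_t\Big(\sum_{\ell=1}^LR^{\pi_\ell}\epsilon_\ell^\top\Big),$$

where the $\epsilon_\ell$ are independent $\mathcal N(0,I/L)$ vectors.

Lyle et al. (2021) use such limits to show that features align with leading eigenvectors of $P^\pi$. Appendix B proves this alignment directly. For the zero-reward ensemble it already holds for every $M\ge K$.

## 5 Related work

The model and the limits above are due to Lyle et al. (2021). They reappear in the thesis of Lyle (2022), and the main theorem is restated by Lyle et al. (2022). The original argument is the only earlier proof we know of.

That proof, like ours, starts from the law of large numbers for the second-moment matrix and the Gaussian law of the sum of the heads. The two then differ as follows.

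| Step | Lyle et al. (2021) | This paper |
|---|---|---|
| Limiting dynamics | One calculation for each scaling | One residual |
| Finite-$M$ trajectory | Exponential of an operator on matrices | Not computed |
| Limiting trajectory | Continuity of that exponential, written out for $R^\pi=0$ | Lemma 3.1, for every $R^\pi$ |
| Uniformity in time | A further Lipschitz argument, on bounded intervals and for $R^\pi=0$ | No further step, on $[0,\infty)$ |

For nonzero rewards, the original proof leaves the passage from dynamics to trajectories implicit. That step could be supplied by the general theorem on continuous dependence of ODE solutions on parameters. Our proof does not use that theorem.

The ingredients of Lemma 3.1 are classical, and our contribution is to observe that they suffice here. Residual bounds are standard in dynamic programming (Williams and Baird, 1994; Bertsekas and Tsitsiklis, 1996). Flows driven by maps that are nonexpansive in the maximum norm were studied by Borkar and Soumyanath (1997), and Aminzare and Sontag (2014) survey contraction methods for differential equations. Absorbing a small multiple of the error is the small-gain argument of Zames (1966). Appendix B adapts the usual analysis of subspace iteration, using the two-sided diagonalisation familiar from linear matrix equations (see, for example, Behr et al., 2018).

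Later work on representation dynamics allows the heads to be trained (Le Lan et al., 2023; Tang and Munos, 2023), considers other auxiliary losses (Voelcker et al., 2024), or studies ReLU critics (Li et al., 2026). These analyses concern different dynamics from (3).

## 6 Conclusion

The infinite-ensemble theorem follows from two inequalities between the error of a trajectory and its residual. They use no spectral information about the environment and hold over the whole of training. The argument does rely on fixed heads. A natural next question is whether slowly trained heads keep the residual small enough for Lemma 3.1 to apply.

# Appendices

## A Proofs

### A.1 The main theorem

**Proof of Lemma 3.1.** The error $D_t=\Phi_t-F_t(B)$ satisfies $D_0=0$ and $\partial_tD_t+D_t=\gamma P^\pi D_t+\rho_t$. Multiplying by $e^t$ and integrating gives

$$D_t=\int_0^te^{s-t}\big(\gamma P^\pi D_s+\rho_s\big)\,ds .$$

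Let $d$ and $r$ be the maxima of $\|D_t\|$ and $\|\rho_t\|$ over a bounded interval $[0,T]$. The weight $e^{s-t}$ has integral at most one, so $d\le\gamma d+r$. That is, $(1-\gamma)d\le r$. The hypothesis then gives

$$r\le\delta d+\delta\|F(B)\|_\infty+\eta\le\tfrac12r+\delta\|F(B)\|_\infty+\eta .$$

Subtract $r/2$ and let $T\to\infty$. $\square$

**Proof of Theorem 4.1.** The vectors $g^m=\mathbf w^m/\sigma_M$ are independent standard Gaussians. Put

$$S_M=\frac1M\sum_mg^m(g^m)^\top,\qquad \epsilon_M=\frac1{\sqrt M}\sum_mg^m\sim\mathcal N(0,I).$$

Both scalings have $\alpha\sigma_M^2=1/M$, so (3) reads

$$\partial_t\Phi^M_t=-A\Phi^M_tS_M+\sqrt\alpha\,R^\pi\epsilon_M^\top . \tag{5}$$

Also $B_M=cR^\pi\epsilon_M^\top$, where $c=\lim_M\sqrt\alpha$ is $0$ in (i) and $1$ in (ii). The residual with respect to $B_M$ is therefore

$$\rho_t=A\Phi^M_t(I-S_M)+(\sqrt\alpha-c)R^\pi\epsilon_M^\top .$$

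By (1), $\|\rho_t\|\le\delta_M\|\Phi^M_t\|+\eta_M$, where

$$\delta_M=2\|I-S_M\|_{\mathrm{op}},\qquad\eta_M=|\sqrt\alpha-c|\,\|R^\pi\epsilon_M^\top\| .$$

The weak law of large numbers gives $\delta_M\xrightarrow{P}0$, so Lemma 3.1 applies with probability tending to one. The random variables $\|R^\pi\epsilon_M^\top\|$ and $\|F(B_M)\|_\infty$ are finite, the latter by (2), and their laws do not depend on $M$. Hence $\delta_M\|F(B_M)\|_\infty+\eta_M\xrightarrow{P}0$, which proves (4).

The stated limits follow: in (i) we have $B_M=0$, and in (ii) $B_M$ has exactly the law of $R^\pi\epsilon^\top$. An error tending to zero in probability does not change a limit in distribution (Slutsky's lemma). $\square$

*Remark.* The matrix $S_M$ has mean $I$, and its entries have variance $2/M$ on the diagonal and $1/M$ off it. Thus $\mathbb E\,\delta_M^2\le4K(K+1)/M$, and the same proof shows that both quantities in (4) are $O_P(M^{-1/2})$.

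### A.2 The other auxiliary tasks

**Proof of Theorem 4.2.** With the notation above, the flow is $\partial_t\Phi^M_t=-A\Phi^M_tS_M+B_M$, where now $B_M=M^{-1/2}\sum_mr^m(g^m)^\top$. The summands are i.i.d. with mean zero, and

$$\mathbb E\big[r^m_xg^m_j\,r^m_yg^m_k\big]=\Sigma_{xy}\mathbf 1_{\{j=k\}} .$$

The multivariate central limit theorem gives $B_M\xrightarrow{D}Z_\Sigma$. By (2), $\|F(B_M)\|_\infty$ is then bounded in probability.

The residual is $A\Phi^M_t(I-S_M)$. Lemma 3.1, with the same $\delta_M$ and with $\eta=0$, gives $\|\Phi^M-F(B_M)\|_\infty\xrightarrow{P}0$. Since $F_t$ is affine, $F_t(B_M)\xrightarrow{D}F_t(Z_\Sigma)$, and $\Phi^M_t$ has the same limit.

Finally, the series in Section 3.1 gives $\|e^{-tA}X\|\le e^{-(1-\gamma)t}\|X\|$, so $F_t(Z_\Sigma)\to A^{-1}Z_\Sigma$. Each column of this matrix is the image of a $\mathcal N(0,\Sigma)$ vector under $A^{-1}$. $\square$

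**Proof of Theorem 4.3.** We can write $\bar A=I-\bar\gamma\bar P$, where $\bar\gamma=\frac1L\sum_\ell\gamma_\ell<1$ and $\bar P$ is a convex combination of the $P^{\pi_\ell}$. Hence (2) and Lemma 3.1 hold for $\bar A$. Put

$$A_\ell=I-\gamma_\ell P^{\pi_\ell},\qquad S_{M,\ell}=\sum_{m\in G_\ell}\mathbf w^m(\mathbf w^m)^\top,\qquad b_\ell=\sum_{m\in G_\ell}\mathbf w^m,\qquad B_M=\sum_\ell R^{\pi_\ell}b_\ell^\top .$$

The $b_\ell$ are independent with laws $\mathcal N(0,|G_\ell|I/M)$, so $B_M\xrightarrow{D}\sum_\ell R^{\pi_\ell}\epsilon_\ell^\top$. The residual is

$$\partial_t\Phi^M_t+\bar A\Phi^M_t-B_M=\sum_\ell A_\ell\Phi^M_t\big(I/L-S_{M,\ell}\big).$$

We may therefore take $\eta=0$ and $\delta_M=2\sum_\ell\|I/L-S_{M,\ell}\|_{\mathrm{op}}$, which tends to zero in probability by the law of large numbers. The conclusion follows as in the previous proof. $\square$

## B Additional results on feature subspaces

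Write $\langle X\rangle$ for the column span of $X$. The Grassmann distance between two $K$-dimensional subspaces is the Euclidean norm of their vector of principal angles. It depends continuously on full-rank matrices spanning the subspaces.

**Proposition B.1.** Let $\gamma>0$ and $K<n$. Suppose that $P^\pi$ has a real eigenbasis $U_1,\dots,U_n$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and $\lambda_K>\lambda_{K+1}$. Let $S$ be symmetric positive definite, and let $\partial_tX_t=-AX_tS$. Then, for almost every $X_0\in\mathbb R^{n\times K}$, the span $\langle X_t\rangle$ converges to $\langle U_1,\dots,U_K\rangle$ in Grassmann distance as $t\to\infty$.

**Proof.** Let $U$ be the matrix of eigenvectors, and put $\mu_i=1-\gamma\lambda_i$. Write $S=Q\,\mathrm{diag}(s_1,\dots,s_K)\,Q^\top$ with $Q$ orthogonal. Then $Y_t=U^{-1}X_tQ$ has entries

$$Y_t(i,k)=e^{-t\mu_is_k}\,Y_0(i,k).$$

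Each $K\times K$ minor of $Y_t$ is a signed sum of terms

$$e^{-t\kappa(f)}\prod_kY_0(f(k),k),\qquad \kappa(f)=\sum_ks_k\mu_{f(k)},$$

where $f$ ranges over the bijections from $[K]=\{1,\dots,K\}$ to the chosen rows.

Let $\kappa_*$ be the minimum of $\kappa$ over all injections $[K]\to[n]$. Every minimiser has image $[K]$, since replacing a value above $K$ by an unused value in $[K]$ strictly lowers $\kappa$. After multiplication by $e^{t\kappa_*}$, every minor other than the top one therefore tends to zero. The top one tends to a nonempty signed sum of distinct monomials in the entries of $Y_0$. This is a nonzero polynomial, so it vanishes only for a null set of $X_0$.

Outside this null set, the top $K\times K$ block $N_t$ of $Y_t$ is invertible for large $t$. The top block of $Y_tN_t^{-1}$ is $I$. By Cramer's rule, each remaining entry is, up to sign, another minor divided by $\det N_t$, and so tends to zero. Thus $X_tQN_t^{-1}=UY_tN_t^{-1}$ tends to the matrix with columns $U_1,\dots,U_K$, and it has the same span as $X_t$. $\square$

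Taking $S=I$ and $X_t=F_t(B)-A^{-1}B$ gives the alignment of the limiting flows, as in Corollaries 4.2 and 4.4 of Lyle et al. (2021). When $R^\pi=0$, equation (5) also lets us take $X_t=\Phi^M_t$ and $S=S_M$, which is almost surely positive definite once $M\ge K$.

One correction to those corollaries is needed. Their Assumption 3.3 orders the eigenvalues by absolute value, whereas the decay rates $1-\gamma\lambda_i$ require ordering by signed value, as in Le Lan et al. (2023). For example,

$$P^\pi=\frac14\begin{pmatrix}0&3&1\\3&0&1\\1&1&2\end{pmatrix}$$

has eigenvalues $1,\ \tfrac14,\ -\tfrac34$, with eigenvectors $(1,1,1)$, $(1,1,-2)$, $(1,-1,0)$. For $K=2$ the limiting span is that of the first two, although $|-\tfrac34|>\tfrac14$. Theorem 4.1 makes no spectral assumption and is unaffected.
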